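# How Detectable Must Changes Be? A Sharp Threshold for Non-stationary Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Changepoint-based bandit algorithms are usually analysed under a detectability assumption. For disjoint linear bandits with $K$ arms, dimension $p$ and horizon $T$, Ding, Hsieh and Sharpnack assume that period length times squared jump is at least $\Lambda\asymp p\sqrt{T\log T}$, and that the Gram matrices of adjacent periods are comparable. We determine how far $\Lambda$ can be lowered when features may depend on the past. Up to logarithms, a player who does not know the number $\Gamma\ge K$ of changes can attain the minimax regret $\sqrt{pK\Gamma T}$ if and only if $\Lambda\ge\Lambda^*=\sqrt{pT}/K$. Below this level the player loses a factor $(\Lambda^*/\Lambda)^{1/5}$, which saturates at $(T/(pK^4))^{1/14}$. Both statements follow from matching bounds on the whole trade-off between stationary and non-stationary regret.

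## 1 Introduction

In a contextual bandit problem, a player sees a feature vector for each of $K$ arms, pulls one arm, and observes only that arm's reward. In the disjoint linear model of Li et al. [2010], each arm has its own regression parameter in $\mathbb R^p$. If the parameters can jump, the player must keep pulling arms that look bad. The right amount of exploration depends on the number $\Gamma$ of jumps, which is rarely known.

Multiscale-LinUCB [Ding et al., 2020] does not need this number. Its regret bound is linear in the number of changepoints and rests on two conditions. First, period length times squared jump must be at least a level $\Lambda$ of order $p\sqrt{T\log T}$, where the jump is measured on the least favourable feature vector. Second, the Gram matrices of adjacent periods must agree within a factor $\xi<2$. One may ask whether a level that grows like $\sqrt T$ is required by the problem or only by the detector.

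In this paper we show that it is required by the problem, when features may depend on past observations. For fixed $p$ and $K$, the best regret compatible with $\tilde O(\sqrt T)$ regret in stationary environments is, up to logarithms,
$$\sqrt{\Gamma T}+\min\{\Gamma\sqrt T,\;T/\Lambda,\;T^{3/4}\}.$$
At the level assumed by Ding et al., the linear dependence on $\Gamma$ can therefore be improved to a square root. At any polynomially smaller level, no algorithm has this guarantee. We also determine the dependence on $p$, $K$ and the stationary regret.

The lower bound uses a change that moves the mean of every feature vector shown by order $\delta$, under an essentially fixed Gram matrix, and yet leaves no trace in the data for order $p/\delta^2$ pulls. The matching algorithm knows neither $\Gamma$ nor $\Lambda$. It serves to show tightness and is not computationally efficient.

**Related Works:** Hiding a change in a rarely sampled window goes back to Garivier and Moulines [2011]. Adaptation to the number of changes needs no detectability in multi-armed bandits [Auer et al., 2019], with independent contexts [Chen et al., 2019], or with a fixed action set [Wei and Luo, 2021]. Our random multiscale schedule comes from this line of work. Besson et al. [2022] and Gerogiannis et al. [2025] adapt under separation assumptions by exploring more after each detection. Xu et al. [2020] analyse a tuned detector for the disjoint model. The assumptions in these three papers serve as sufficient conditions.

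The closest lower bound is due to Marinov and Zimmert [2021]. Against an adversary who times $\Gamma$ switches in response to the player, stationary regret $u\sqrt{KT}$ forces regret of order $\min\{\Gamma\sqrt{KT}/u,T\}$. We borrow their idea of ending an opportunity once the player has explored it. Here, however, the parameters and changepoints are fixed in advance, and a change may not be shortened or masked. These restrictions produce the terms $T/\Lambda$ and $T^{3/4}$, and hence the threshold.

History-dependent features are the standard setting of Abbasi-Yadkori et al. [2011]. For such features, Jin [2026] finds the stationary minimax rate of the joint model using features built from the player's posterior, and Hu et al. [2026] treat a known path length. Centring an alternative so that its posterior-averaged feedback has the stationary law also appears in [arXiv:2612.50364]. Our construction does this through the features alone, while keeping a pointwise margin and a prescribed Gram matrix.

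## 2 Methodology

### 2.1 Problem Formulation

Let $K\ge2$, $p\ge4$, $T\ge pK^2$ and $\Theta=[-1,1]^p$. For each arm $i$, the horizon is divided in advance into stationary periods $J_{i,1},J_{i,2},\dots$, with lengths $S_{i,j}$ and parameters $\theta_{i,j}\in\Theta$. The first round of every period but the first is a *changepoint*. Changepoints are counted separately for each arm and then summed. In our hard instances no two arms change together.

In round $t$ the environment shows features $x_{t,1},\dots,x_{t,K}$ with $\|x_{t,i}\|_1\le1$. It may randomize, and it may use the parameters and the past. The player then pulls $I_t$ and receives a reward $y_t$ with conditional mean $\mu_{t,I_t}$, where $\mu_{t,i}=x_{t,i}^\top\theta_{i,j}$ for $t\in J_{i,j}$. The regret is
$$\mathbb E\sum_{t=1}^T\big(\max_i\mu_{t,i}-\mu_{t,I_t}\big).$$

Ding et al. do not specify how features arise, and their proofs treat the design as fixed. Our lower bound uses the dependence on the past in an essential way.

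### 2.2 Piecewise-stationary Environment

Fix $\xi\in(1,2)$. The following assumptions must hold almost surely under every policy.

**Assumption 1 (Bounded Reward).** $y_t\in[-1,1]$.

**Assumption 2 (Detectability at Level $\Lambda$).** For adjacent periods, let $\delta_{i,j}=\min_{t\in J_{i,j}\cup J_{i,j+1}}|x_{t,i}^\top(\theta_{i,j}-\theta_{i,j+1})|$. Then $\min\{S_{i,j},S_{i,j+1}\}\,\delta_{i,j}^2\ge\Lambda$.

**Assumption 3 (Well Conditioned).** Let $\Sigma_{i,j}=S_{i,j}^{-1}\sum_{t\in J_{i,j}}x_{t,i}x_{t,i}^\top$. For each arm there is a deterministic matrix $\Sigma_i$ with $\xi^{-1/2}\Sigma_i\preceq\Sigma_{i,j}\preceq\xi^{1/2}\Sigma_i$ for all $j$.

Assumption 1 is a special case of the sub-Gaussian assumption of Ding et al., and Assumption 2 is theirs with a free level. They impose the Gram condition on the rounds that their algorithm samples. We impose it on whole periods, so that it refers to no algorithm. Our version also compares non-adjacent periods; see Section 4.2.

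Let $R_\pi(\Gamma,\Lambda)$ be the worst regret of a policy $\pi$ over environments that satisfy Assumptions 1–3 and have at most $\Gamma$ changepoints. Positive constants $c,C$ depend only on $\xi$ and may change from line to line. We write $L=\log T$, and $\tilde O,\tilde\Theta$ hide powers of $L$.

### 2.3 Proposed Construction: Invisible Changes

Let $1/\epsilon$ be a large integer depending on $\xi$. Put $d=p-2$ and name the basis vectors $e_*,e_0,e_1,\dots,e_d$. The construction has a jump size $\delta\le\epsilon^4$ and a window length $S$, which is a multiple of $2d/\epsilon$. Time is cut into windows of $S$ rounds, the last possibly incomplete. The first $\epsilon S$ rounds of a window are its *head*, and the last $\epsilon S$ are its *tail*. All rewards are $\pm1$.

Arm 1 always has feature $e_*$ and parameter $(\delta/4)e_*$. Every other arm has either the default parameter $\theta^0=-e_*$ or a changed parameter
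$$\theta^\sigma=\theta^0+5\delta\Big(e_0+\sum_{j=1}^d\sigma_je_j\Big),\qquad\sigma\in\{\pm1\}^d.$$
A *cell* is a pair of an arm $i\ge2$ and a window. Each cell runs a fresh copy of Algorithm 1.

> **Algorithm 1: Features of one cell**
>
> Start with $m=0\in\mathbb R^d$ and all indices $1,\dots,d$ *live*. To *retire* $j$, publish a random sign $\hat\sigma_j$ with mean $m_j$. Let $\Phi=\epsilon^4d$. The cell is *closed* from the first time that $\|m\|_2^2\ge\Phi$, and *exhausted* from the first time that $\|m\|_2^2\ge3\Phi$. In each round:
>
> 1. If the tail starts now, retire every live $j\le\lfloor d/2\rfloor$.
> 2. Take the next pair $(j,s)$ in the cycle $(1,+),(1,-),\dots,(d,+),(d,-)$.
> 3. If $j$ is live, set $k=j$ and $f=e_j-m_je_0$. Otherwise choose as *substitute* the live index $k$ that has been a substitute least often, breaking ties by index, and set $f=(e_j-\hat\sigma_je_0)+(e_k-m_ke_0)$.
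> 4. Set $b=0$ if the round is in the head and the cell is not closed, and $b=1$ otherwise. Show $x=(be_*+sf)/5$.
> 5. If the arm is pulled with reward $y$ and the cell is not exhausted, set
> $$m_k\leftarrow m_k+\frac{s\delta y(1-m_k^2)}{1-by/5}.$$
> If now $|m_k|>\epsilon$, say that $k$ *overflows*, and retire it.

To *plant* a change in a cell, draw $\sigma$ uniformly before play begins and give the arm the parameter $\theta^\sigma$ throughout that window. In that cell, publish the true signs $\hat\sigma_j=\sigma_j$.

In a planted cell, $m_k$ is the posterior mean of $\sigma_k$, so the term $-m_ke_0$ cancels the expected effect of the change. Pulls cost $\delta/4$ in the stationary environment while $b=0$, and at least $1/5$ after the cell closes. Retirements and substitutes keep the Gram matrix under control.

### 2.4 Proposed Algorithm: Multiscale-Audit

For a set $X$ of rounds in which arm $i$ was pulled, let $\mathrm{RSS}_X(\theta)=\sum_{t\in X}(y_t-x_{t,i}^\top\theta)^2$. We use the statistic of Ding et al., with least squares restricted to $\Theta$:
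$$Z^2(X_1,X_2)=\min_\Theta(\mathrm{RSS}_{X_1}+\mathrm{RSS}_{X_2})-\min_\Theta\mathrm{RSS}_{X_1}-\min_\Theta\mathrm{RSS}_{X_2}.$$
Set $\beta=C_0pL$ for a large absolute constant $C_0$, and $\lambda=40\beta K$.

A *level* is an integer in $[0,\lceil\log_2T\rceil]$. A *block* is an interval $\{a2^n+1,\dots,(a+2)2^n\}$, where $n$ is a level and $a$ is an integer with $0\le a2^n<T$. Each round lies in $O(L)$ blocks. For each interval $J$, fix a block $J^+\supseteq J$ with $|J^+|<4|J|$. At most four disjoint intervals share the same $J^+$.

The base learner is EXP4 [Auer et al., 2002] with losses $(1-y_t)/2$, no uniform mixing, and a fixed-share prior [Herbster and Warmuth, 1998]. An expert assigns to each round and arm a point $\tilde\theta_{t,i}$ of the grid $\Theta\cap T^{-1}\mathbb Z^p$, and recommends $\arg\max_ix_{t,i}^\top\tilde\theta_{t,i}$. Under the prior the arms are independent. Each arm's point starts uniform and is redrawn with probability $1/T$ in every round.

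> **Algorithm 2: Multiscale-Audit**
>
> **Input:** a budget $B\ge K\sqrt{pT}$. Start the first epoch with $\hat B=B$. In each epoch:
>
> 1. Discard all data. Set $\hat r=pKT/\hat B$, $\hat\Gamma=\hat B/\hat r$ and $\nu=\hat\Gamma\hat B/T$. Restart EXP4 with learning rate $\eta=p/\hat r$.
> 2. If $\hat B<T$, switch on each *audit* $(i,O)$, for $i$ an arm and $O$ a block, independently with probability $1/\hat\Gamma$.
> 3. For each audit that is on, each block $U$ and each level $h$, toss two independent coins of bias $\min\{1,2^h\nu\}$. If either succeeds, give the audit a *probe* with level $h$ and range $O\cap U$.
> 4. In round $t$, after seeing the features, draw a uniform arm $i_t$ and a uniform $\omega_t\in[0,1]$. A probe of arm $i_t$ with level $h$ *claims* $t$ if $t$ is in its range and $\omega_t\le2^{-h}$. If $t$ is claimed, pull $i_t$ and give EXP4 zero loss estimates. Otherwise run a step of EXP4.
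> 5. A *sample* is the set of rounds claimed by one probe within some interval. After each round, raise an alarm if two samples of the same audit have $Z^2>2\beta$. On an alarm, double $\hat B$ and start a new epoch.

## 3 Analysis

All proofs are in the appendix. We first check that the construction meets the assumptions whatever the player does.

**Lemma 1.** *Suppose that every changepoint starts a window and switches between $\theta^0$ and some $\theta^\sigma$, and that the last period of each arm contains at least $1/\epsilon$ whole windows. Then, for all actions, rewards and published signs, Assumption 3 holds and $\delta_{i,j}\ge\delta/2$.*

A *transcript* lists the features, actions, rewards and published signs. Let $P_0$ be its law when nothing changes. Let $P_A$ be its law when independent changes are planted in a set $A$ of cells.

**Lemma 2.** *Every transcript in which no cell of $A$ is exhausted has the same probability under $P_A$ and $P_0$.*

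The player must therefore pay under $P_0$ for any protection it has under $P_A$. Let $B_a$ be the expected regret under $P_0$ of the pulls in cell $a$, and let $B_A=\sum_{a\in A}B_a$.

**Lemma 3.** *Let $A$ consist of $G$ cells in distinct windows. If $G\delta\le1$ and $S\delta^2\ge p$, then with changes planted in $A$, the expected regret in those windows is at least*
$$\frac{\epsilon S\delta}{16}\Big(G-\frac{240\,\delta B_A}{\epsilon^4p}\Big).$$

Choosing $A$ at random gives the lower bound. For a budget $B\ge K\sqrt{pT}$, define
$$r=\frac{pKT}{B},\qquad F(B,\Gamma,\Lambda)=\sqrt{pK\Gamma T}+\min\Big\{r\Gamma,\ \frac{r^2}{\Lambda},\ \sqrt{rT}\Big\}.$$

**Theorem 1.** *Let $\Lambda\ge pK$ and $2\le\Gamma\le cT/\Lambda$. Every policy satisfies $R_\pi(\Gamma,\Lambda)\ge c\sqrt{pK\Gamma T}$. If also $R_\pi(0,\Lambda)\le B$ for some $B\ge K\sqrt{pT}$, then*
$$R_\pi(\Gamma,\Lambda)\ge c\,F(B,\Gamma,\Lambda).$$

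For the converse, we control the false alarms and detections of Algorithm 2. The next two lemmas are conditional on the history before an epoch.

**Lemma 4.** *On an event $\mathcal G$ of probability at least $1-T^{-3}$, the following hold.*

*(1) An audit $(i,O)$ raises no alarm unless $O$ contains a changepoint of arm $i$.*

*(2) Take two periods of arm $i$ that begin after the epoch does, with lengths $S_1,S_2$ and parameters $\theta_1,\theta_2$. Suppose they lie in the ranges of probes of one audit with levels $h_1,h_2$, and that $S_n\|\theta_1-\theta_2\|_{\Sigma_i}^2\ge2^{h_n}\lambda$ for $n=1,2$. Then the epoch ends by the last round of the later period.*

**Lemma 5.** *If $\Lambda\ge2\lambda$, the expected regret of an epoch is $\tilde O\big(\hat B+F(\hat B,\Gamma,\Lambda)\big)$.*

A given change is covered by an audit with probability $O(L/\hat\Gamma)$, so the budget rarely grows once $\hat\Gamma$ is well above $\Gamma$. This yields a matching upper bound.

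**Theorem 2.** *For all $\Gamma\ge0$ and $\Lambda\ge2\lambda$, Multiscale-Audit with budget $B$ satisfies*
$$R_\pi(\Gamma,\Lambda)=\tilde O\big(B+F(B,\Gamma,\Lambda)\big).$$

**Remark 1.** Take $B=K\sqrt{pT}$ and $\Lambda\ge\max\{\sqrt{pT}/K,\,2\lambda\}$. The regret is then $\tilde O(\sqrt{pK(K+\Gamma)T})$, with no dependence on the smallest jump. For long horizons, this level is lower than that of Ding et al. by a factor of order $K\sqrt{p\log T}$.

## 4 Extensions

### 4.1 The Price of an Unknown Number of Changes

If $\Gamma$ is known and $K\le\Gamma\le cT/\Lambda$, Theorems 1 and 2 with $B=\sqrt{pK\Gamma T}$ show that the minimax regret is $\tilde\Theta(\sqrt{pK\Gamma T})$. Define the price of not knowing $\Gamma$ as
$$\rho(\Lambda)=\inf_\pi\ \sup_{\Gamma\ge K}\ \frac{R_\pi(\Gamma,\Lambda)}{\sqrt{pK\Gamma T}}.$$

**Theorem 3.** *Let $\Lambda^*=\sqrt{pT}/K$. For $\Lambda\ge2\lambda$,*
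$$1+\rho(\Lambda)=\tilde\Theta\left(1+\min\Big\{\Big(\frac{\Lambda^*}{\Lambda}\Big)^{1/5},\ \Big(\frac{T}{pK^4}\Big)^{1/14}\Big\}\right).$$

Since $\Lambda\ge pK$, the second entry of the minimum is at least $(\Lambda^*/\Lambda)^{1/7}$. The price is thus polylogarithmic exactly when $\Lambda^*/\Lambda$ is at most polylogarithmic.

### 4.2 Conditioning on Adjacent Periods Only

Suppose Assumption 3 is weakened to $\xi^{-1}\Sigma_{i,j+1}\preceq\Sigma_{i,j}\preceq\xi\Sigma_{i,j+1}$. Theorem 1 still holds, because the class of environments grows. For two adjacent periods, the proof of Lemma 4 works with the Gram matrix of either period in place of $\Sigma_i$. Only Step 4 of Appendix B.2 needs more, so Theorem 2 holds without the entry $\sqrt{rT}$. The threshold $\Lambda^*$ is therefore unchanged. We do not know whether the price saturates at the same value in this larger class.

## 5 Conclusion

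With history-dependent features, the $\sqrt T$ growth of the detectability level of Ding et al. is necessary for optimal regret without knowledge of the number of changes. The exact level is $\sqrt{pT}/K$, and the trade-off below it is determined up to logarithms. Attaining this trade-off in polynomial time remains open.

## References

- Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.
- P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. SIAM J. Comput., 2002.
- P. Auer, P. Gajane, R. Ortner. Adaptively tracking the best bandit arm with an unknown number of distribution changes. COLT, 2019.
- L. Besson, E. Kaufmann, O.-A. Maillard, J. Seznec. Efficient change-point detection for tackling piecewise-stationary bandits. JMLR, 2022.
- Y. Chen, C.-W. Lee, H. Luo, C.-Y. Wei. A new algorithm for non-stationary contextual bandits: efficient, optimal, and parameter-free. COLT, 2019.
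- Q. Ding, C.-J. Hsieh, J. Sharpnack. Multiscale non-stationary stochastic bandits. arXiv:2002.05289, 2020.
- A. Garivier, E. Moulines. On upper-confidence bound policies for switching bandit problems. ALT, 2011.
- A. Gerogiannis, Y.-H. Huang, S. Bose, V. Veeravalli. DAL: a practical prior-free black-box framework for piecewise stationary bandits. arXiv:2501.19401, 2025.
- M. Herbster, M. Warmuth. Tracking the best expert. Machine Learning, 1998.
- Z. Hu, Y. Yao, J. Zhang, Z. Zhou. Dynamic regret for non-stationary linear bandits via misspecification reductions. arXiv:2607.02891, 2026.
- T. Jin. Nearly minimax-optimal regret for linear contextual bandits with arbitrary adaptive action sets. arXiv:2609.15170, 2026.
- L. Li, W. Chu, J. Langford, R. Schapire. A contextual-bandit approach to personalized news article recommendation. WWW, 2010.
- T. Marinov, J. Zimmert. The Pareto frontier of model selection for general contextual bandits. NeurIPS, 2021.
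- C.-Y. Wei, H. Luo. Non-stationary reinforcement learning without prior knowledge: an optimal black-box approach. COLT, 2021.
- X. Xu, F. Dong, Y. Li, S. He, X. Li. Contextual-bandit based personalized recommendation with time-varying user interests. AAAI, 2020.
- *The price of recovery in linear bandits under predictable drift.* arXiv:2612.50364.

## A Proofs for the Lower Bound

### A.1 Proof of Lemma 1

**Counting.** A live index has $|m_j|\le\epsilon$, and an update moves it by at most $5\delta/4$. An update therefore raises $\|m\|_2^2$ by at most $\frac52\epsilon\delta+2\delta^2\le\Phi$. Hence $\|m\|_2^2\le2\Phi$ at the moment of closing, and $\|m\|_2^2\le4\Phi$ always.

Retired coordinates of $m$ never change, so at most $4\Phi/\epsilon^2=4\epsilon^2d$ indices overflow. At least $d/3$ indices stay live, so a substitute always exists. Substitutes are needed in at most $\epsilon S+4\epsilon^2S\le2\epsilon S$ rounds. Since the least used live index is chosen, each index serves at most $6\epsilon S/d+1\le7\epsilon S/d$ times. Also $\|f\|_1\le4$, so $\|x\|_1\le1$.

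**Jump size.** For any $\sigma$, the number $x^\top(\theta^\sigma-\theta^0)/(s\delta)$ equals $\sigma_j-m_j$ or $(\sigma_j-\hat\sigma_j)+(\sigma_k-m_k)$. In both cases it is within $\epsilon$ of an odd integer. Hence $\delta_{i,j}\ge\delta/2$.

**Gram matrix.** Fix $u\in\mathbb R^p$. Put $\bar u^2=d^{-1}\sum_{j=1}^du_j^2$ and $d'=\lfloor d/2\rfloor\ge d/3$. In a round with pair $(j,s)$, define
$$z_t=\begin{cases}u_*+su_j&\text{outside the tail,}\\-s\hat\sigma_ju_0&\text{in the tail, if }j\le d',\\0&\text{in the tail, if }j>d'.\end{cases}$$
The tail and its complement consist of whole cycles. So the mean of $z_t^2$ over a window is the deterministic form
$$Q(u)=(1-\epsilon)(u_*^2+\bar u^2)+\epsilon\tfrac{d'}{d}u_0^2.$$
The difference $5x_t^\top u-z_t$ is a sum of four terms.

- The term $\pm u_*$ occurs only in the head and tail. Its mean square is at most $2\epsilon u_*^2\le4\epsilon Q$.
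- The term $su_j$ occurs in the tail. Its mean square is $\epsilon\bar u^2\le2\epsilon Q$.
- The substitute term $su_k$ has mean square at most $7\epsilon\bar u^2\le14\epsilon Q$.
- The coefficient of $u_0$ has absolute value at most $2$ if $j$ has overflowed, and at most $\epsilon$ otherwise. This term has mean square at most $17\epsilon^2u_0^2\le51\epsilon Q$.

Define $\Sigma$ by $u^\top\Sigma u=Q(u)/25$. By the triangle inequality, the normalized Gram matrix of a window lies between $(1-15\sqrt\epsilon)^2\Sigma$ and $(1+15\sqrt\epsilon)^2\Sigma$. The same holds for any union of windows. An incomplete window is an initial part of a possible complete one, so it changes these bounds for the last period by a factor of at most $1+\epsilon$. For small $\epsilon$, Assumption 3 holds with $\Sigma_i=\Sigma$. For arm 1 it is trivial. ∎

### A.2 Proof of Lemma 2

We argue by induction along a transcript in which no cell of $A$ is exhausted. The hypothesis is that the transcript so far has equal probability under both laws, and that under $P_A$ the signs of the live indices in planted cells are conditionally independent with means $m_j$.

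Features are functions of the transcript, and actions come from the same policy. Rewards and publications outside $A$ follow the same rule under both laws and do not involve the signs. A publication in $A$ has conditional mean $m_j$ under both laws and does not affect the other signs.

It remains to consider a reward in a planted cell. There $\hat\sigma_j=\sigma_j$ for retired $j$, so the reward $y$ has probability
$$\tfrac12\big(1-by/5+s\delta y(\sigma_k-m_k)\big).$$
Its average over $\sigma_k$ is $\frac12(1-by/5)$, which is the probability under $P_0$. The likelihood involves only $\sigma_k$, so independence is preserved. By Bayes' rule, the new mean of $\sigma_k$ is $m_k+s\delta y(1-m_k^2)/(1-by/5)$. This is the update in Algorithm 1. ∎

### A.3 Proof of Lemma 3

Let $N_a$ count the pulls in cell $a$, and let $N_a'$ count those after it closes. Under $P_0$ a pull costs $\delta/4+b/5$, so $\mathbb E_0N_a\le4B_a/\delta$ and $\mathbb E_0N_a'\le5B_a$.

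Under $P_0$ the vector $m$ is a martingale. It moves only at pulls, with squared increments at most $2\delta^2$. To close the cell it must travel distance $\sqrt\Phi$. To exhaust the cell it must then travel distance at least $\sqrt{3\Phi}-\sqrt{2\Phi}\ge\sqrt{\Phi/10}$ from the point where it closed. Orthogonality of increments and Markov's inequality give
$$P_0(a\text{ closes})\le\frac{8\delta B_a}{\Phi},\qquad P_0(a\text{ is exhausted})\le\frac{100\delta^2B_a}{\Phi}.\tag{1}$$

Suppose a planted cell never closes. Its head contains at least $\epsilon S/4$ rounds in which $j$ is live and $s=\sigma_j$. In these rounds the planted arm has mean $\delta(1-\sigma_jm_j)\ge\delta/2$, and every other arm has mean at most $\delta/4$. So, for every value of the signs, the regret in the window of $a$ is at least
$$\frac\delta4\Big(\frac{\epsilon S}4\mathbf 1\{a\text{ never closes}\}-N_a\Big).$$

This bound depends only on the transcript. Since regret is nonnegative, we may restrict to the event that no cell of $A$ is exhausted, and then pass to $P_0$ by Lemma 2. By (1), the expected regret is at least
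$$\frac{\epsilon S\delta}{16}\Big(G-\frac{(8\delta+100G\delta^2)B_A}{\Phi}\Big)-B_A.$$
The lemma follows from $G\delta\le1$, $\Phi\ge\epsilon^4p/2$ and $B_A\le S\delta^2B_A/p$. ∎

### A.4 Proof of Theorem 1

In both steps we bound the average regret over environments drawn before play. Some fixed environment then has at least this regret.

**Step 1: The term $\sqrt{pK\Gamma T}$.** Let $n=\lfloor\Gamma/2\rfloor$ and $\delta=\epsilon^4$. Let $S$ be the smallest multiple of $2d/\epsilon$ that is at least $\sqrt{pKT/n}$, and let $W=\lfloor T/(6nS)\rfloor$. We have $T/n\ge pK/c$. For small $c$ it follows that $S\le2\sqrt{pKT/n}$, that $S\delta^2\ge p$, and that
$$W\ge\frac{T}{12nS}\ge\frac{S}{48pK}\ge\frac1\epsilon.$$

Cut the first $3Wn$ windows into $n$ stretches of $3W$ windows. Independently in each stretch, do nothing with probability $1/2$. Otherwise plant a change in a uniform cell of the middle $W$ windows, and keep the changed parameter until the stretch ends.

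There are at most $\Gamma$ changepoints, and the parameters are constant on the second half of the horizon. Every period has length at least $WS\ge T/(12n)$. By Lemma 1, Assumptions 2 and 3 hold when $c$ is small.

Condition on everything before a stretch, and let $B'$ be the expected regret in the stretch when nothing is planted. Algorithm 1 restarts in every window, so Lemma 3 applies to this stretch with $G=1$. Keeping the change after its window does not affect the regret inside that window.

The average of $B_a$ over the eligible cells is at most $B'/(W(K-1))\le96pB'/S$. So either $B'\ge S/46080$, or planting causes average regret at least $\epsilon^5S/32$. Each stretch therefore contributes at least $cS$, and the total is at least $cnS\ge c\sqrt{pK\Gamma T}$.

**Step 2: The minimum.** Put $H=\min\{\Gamma,r/\Lambda,\sqrt{T/r}\}$. We must prove a lower bound $crH$. Since $r\le\sqrt{pT}$, Step 1 covers $H\le C$.

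Assume $H>C$. Set $G=\lfloor c_1H\rfloor$, with $c_1$ small and $C\ge2/c_1$ large. Let $\delta=\epsilon^4/G$, and let $S$ be the largest multiple of $2d/\epsilon$ that is at most $10^{-4}Gr$. As $r\ge H\Lambda\ge Cp$, we have $S\ge10^{-4}Gr/2$. For small $c_1$,
$$2G\le\Gamma,\qquad S\delta^2\ge\frac{\epsilon^8r}{2\cdot10^4\,G}\ge4\Lambda,\qquad GS\le G^2r\le c_1^2T.$$

Let $W=\lfloor T/(4GS)\rfloor\ge T/(8GS)$. Split the first $GW$ even-numbered windows into $G$ groups of $W$. Form $A$ by choosing one uniform cell from each group, and plant changes in $A$. The planted windows are non-adjacent and lie in the first half of the horizon. There are $2G$ changepoints, and Lemma 1 gives Assumptions 2 and 3.

The environment of $P_0$ is stationary and also satisfies the assumptions, so $\sum_aB_a\le B$. The average of $B_A$ is thus at most
$$\frac{B}{W(K-1)}\le\frac{16GSp}{r}.$$
By Lemma 3, the average regret is at least
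$$\frac{\epsilon S\delta}{16}\Big(G-\frac{3840\,S}{r}\Big)\ge\frac{\epsilon S\delta G}{32}=\frac{\epsilon^5S}{32}\ge crH.\qquad∎$$

## B Proofs for the Upper Bound

### B.1 Proof of Lemma 4

Condition on the probes. Fix a probe of arm $i$ with level $h$, and an interval $J$ in its range on which the arm has constant parameter $\theta_J$. Fix $\theta\in\Theta$, and put $\alpha=2^{-h}/K$ and $g_t=x_{t,i}^\top(\theta-\theta_J)$. Let
$$\zeta_t=\mathbf 1\{\text{the probe claims }t\}\big[(y_t-x_{t,i}^\top\theta)^2-(y_t-x_{t,i}^\top\theta_J)^2\big].$$

We have $|\zeta_t|\le\min\{4,4|g_t|\}$. During the epoch, given the past and the current features, $\zeta_t$ has mean $\alpha g_t^2$ and second moment at most $16\alpha g_t^2$. Since $e^{-z}\le1-z+z^2$ for $|z|\le1$, the conditional mean of $e^{-\zeta_t/32}$ is at most $e^{-\alpha g_t^2/64}$. By Markov's inequality, the sum of $\alpha g_t^2/2-\zeta_t$ over the rounds of $J$ in the epoch exceeds $32u$ with probability at most $e^{-u}$.

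Take a union bound over the $T^{O(1)}$ probes and intervals and the $(2T+1)^p$ grid points. Rounding $\theta$ to the grid changes each sum by $O(1)$. For large $C_0$, this gives an event $\mathcal G$ of probability at least $1-T^{-3}$ on which
$$\mathrm{RSS}_X(\theta)-\mathrm{RSS}_X(\theta_J)\ge\frac{2^{-h}}{2K}\sum_{t\in J}\big(x_{t,i}^\top(\theta-\theta_J)\big)^2-\beta.\tag{2}$$
This holds for every probe, every such $J$ inside the epoch, and every $\theta\in\Theta$, where $X$ is the probe's sample on $J$.

For part (1), both samples have the same true parameter. Evaluate the first minimum in $Z^2$ at that parameter. Then (2) gives $Z^2\le2\beta$.

For part (2), suppose the epoch reaches the end of both periods. Both Gram matrices dominate $\Sigma_i/2$. So the two samples on these periods satisfy
$$Z^2\ge\min_\theta\sum_{n=1}^2\frac{2^{-h_n}S_n}{4K}\|\theta-\theta_n\|_{\Sigma_i}^2-2\beta\ge\frac{\lambda}{8K}-2\beta=3\beta.$$
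An alarm is therefore raised. ∎

### B.2 Proof of Lemma 5

If $\hat B\ge T$, the regret is at most $2\hat B$. Assume $\hat B<T$. We will use
$$\hat\Gamma\ge K,\qquad\hat r\hat\Gamma=\hat B,\qquad\lambda\hat\Gamma/\nu=O(L\hat r).\tag{3}$$

**Step 1: Regret against a path.** A union bound over $O$, $U$ and $h$ shows that a round is claimed with probability $O(L^3\nu/\hat\Gamma)$. Claimed rounds thus cost $O(L^3\hat B)$.

Take any path $(\tilde\theta_{t,i})$ in $\Theta$ that is fixed when the epoch starts. Let $\mathrm{Sw}$ be its number of switches during the epoch, summed over arms. Let $\mathrm{Err}$ be the sum of $(\mu_{t,i}-x_{t,i}^\top\tilde\theta_{t,i})^2$ over all arms and all rounds of the epoch.

Round the path to an expert $e$. By Cauchy–Schwarz, its recommendations have total regret at most $2\sqrt{T\,\mathrm{Err}}+2$ in the epoch. The experts that agree with $e$ until the epoch ends have prior mass at least $\exp(-CpL(K+\mathrm{Sw}))$. Let $w_t$ be the normalized weights and $\hat\ell_t\ge0$ the importance-weighted losses. The exponential weights inequality holds pathwise:
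$$\sum_t\big(\langle w_t,\hat\ell_t\rangle-\hat\ell_t(e)\big)\le\frac{CpL(K+\mathrm{Sw})}{\eta}+\frac\eta2\sum_t\langle w_t,\hat\ell_t^2\rangle.$$

Whether a round belongs to the epoch, and whether it is claimed, are decided before EXP4 acts. In unclaimed rounds $\hat\ell_t$ is unbiased, and $\langle w_t,\hat\ell_t^2\rangle$ has conditional mean at most $K$. Since $\eta KT=\hat B$ and $\hat rK\le\hat B$, the expected regret of the epoch is
$$\tilde O\big(\hat B+\hat r\,\mathbb E[\mathrm{Sw}]+\sqrt{T\,\mathbb E[\mathrm{Err}]}\big).\tag{4}$$
The true path gives the bound $\tilde O(\hat B+\hat r\Gamma)$.

**Step 2: Counting pieces.** For each arm, we will group the periods that begin after the epoch's first round into consecutive runs, called *pieces*. A remainder may be left at the end of the horizon. The grouping is fixed when the epoch starts.

Call a piece $P$ of arm $i$ *caught* if audit $(i,P^+)$ is on and its probes meet the condition of Lemma 4(2) for two periods of $P$. This event depends only on the coins of that audit. Suppose that every piece is caught with probability at least $q$.

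Let $N$ be the number of pieces, over all arms, that end before the epoch's last round. Order the pieces by their last rounds. On $\mathcal G$, the event $N\ge4n$ implies that none of the first $4n$ pieces is caught. These pieces involve at least $n$ distinct audits, so this has probability at most $(1-q)^n$. Since $N\le KT$ always,
$$\mathbb E N\le4/q+1.\tag{5}$$

**Step 3: The bound $\hat r^2/\Lambda$.** Let the pieces be consecutive pairs of periods. By Assumptions 2 and 3, both periods of a piece $P$ satisfy $S_n\|\theta_1-\theta_2\|_{\Sigma_i}^2\ge\Lambda/2$. Let $h$ be the largest integer with $2^h\le\Lambda/(2\lambda)$. It is a level, because $2\lambda\le\Lambda\le4T$ whenever a changepoint exists.

The probe with $O=U=P^+$ and level $h$ catches $P$. So we may take $q=\hat\Gamma^{-1}\min\{1,\nu\Lambda/(4\lambda)\}$, and (3) gives $1/q=O(\hat\Gamma+L\hat r/\Lambda)$. The true path has $\mathrm{Sw}\le2(N+K)$ and $\mathrm{Err}=0$. By (4) and (5), the regret is $\tilde O(\hat B+\hat r^2/\Lambda)$.

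**Step 4: The bound $\sqrt{\hat rT}$.** For a run of $n$ periods of arm $i$, define its *spread* as $V=\sum_jS_j\|\theta_j-\bar\theta\|_{\Sigma_i}^2$, where $\bar\theta\in\Theta$ is the length-weighted mean of the parameters. Put $V_0=64\lambda L/\nu$. Form pieces greedily, ending a piece as soon as $V\ge V_0+4\lambda n$. We claim that $q=1/(3\hat\Gamma)$ is valid.

Fix a piece $P$ with $|P|$ rounds, and write $\Delta_{jk}=\|\theta_j-\theta_k\|_{\Sigma_i}^2\le8$. Summing over ordered pairs,
$$\sum_{j,k}S_jS_k\Delta_{jk}=2|P|V.$$
Pairs with $\min\{S_j,S_k\}\Delta_{jk}<2\lambda$ contribute at most $2\lambda\sum_{j,k}(S_j+S_k)=4\lambda n|P|\le|P|V$. The other pairs contribute at least $|P|V_0$. Their values $\Delta_{jk}$ lie in $[2\lambda/T,8]$, which is covered by at most $2L$ ranges of the form $[w,2w)$.

For one of these ranges, those pairs form a graph on the periods with
$$\sum_{(j,k)\text{ adjacent}}S_jS_k\ge\frac{|P|V_0}{4Lw}=2|P|M,\qquad M:=\frac{8\lambda}{\nu w}.$$
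Repeatedly delete any vertex whose remaining neighbours have total length less than $M$. Deleting $j$ removes less than $2S_jM$ from the sum, so a nonempty graph survives. In it, the neighbours of each vertex have total length at least $M$.

Every surviving period $J_j$ has $S_jw\ge\lambda$. Let $h_j$ be the largest integer with $2^{h_j}\lambda\le S_jw$. It is a level because $S_jw\le8T$. Suppose audit $(i,P^+)$ is on. Each of its two coins for block $J_j^+$ and level $h_j$ has bias at least
$$\min\{1,\nu S_jw/(2\lambda)\}=\min\{1,4S_j/M\}.$$

At most four periods share a coin. So for any set of surviving periods of total length at least $M$, the biases of their distinct first coins sum to at least 1. One of these coins then succeeds with probability at least $1-1/e$. The same holds for the second coins.

Use the first coins to find a probed vertex, and the independent second coins to find a probed neighbour. Both searches succeed with probability at least $(1-1/e)^2>1/3$. Since $\Delta_{jk}\ge w$, the resulting pair catches $P$. This proves the claim, and (5) gives $\mathbb EN=O(\hat\Gamma)$.

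Now choose the path. Use the true parameter in each arm's first period of the epoch and in the last period of each piece. On the rest of a piece, and on the remainder, use the weighted mean of that run. By the greedy rule, such a run of $n$ periods has spread less than $V_0+4\lambda n$. At most $N+K$ of these runs meet the epoch, and together they contain at most $\Gamma$ periods. Since $\Sigma_{i,j}\preceq2\Sigma_i$,
$$\mathrm{Sw}\le2(N+K),\qquad\mathrm{Err}\le2V_0(N+K)+8\lambda\Gamma.$$
By (3), $V_0\hat\Gamma=O(L^2\hat r)$. So (4) is $\tilde O(\hat B+\sqrt{\hat rT}+\sqrt{pK\Gamma T})$.

The smallest of the bounds in Steps 1, 3 and 4 proves the lemma. ∎

### B.3 Proof of Theorem 2

There are $O(L)$ epochs, and $F(\hat B,\Gamma,\Lambda)\le F(B,\Gamma,\Lambda)$ in each. By Lemma 5, it remains to bound the expected sum of $\hat B$ over the epochs that occur.

Only $O(\Gamma L)$ audits contain a changepoint of their arm. By Lemma 4(1), an epoch ends with an alarm with probability at most $\min\{1,C\Gamma L/\hat\Gamma\}+T^{-3}$. An alarm requires $\hat B<T$, and $\hat\Gamma=\hat B^2/(pKT)$. So the next epoch contributes in expectation at most
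$$2\hat B\sqrt{C\Gamma L/\hat\Gamma}+1=2\sqrt{CL\,pK\Gamma T}+1.$$
The first epoch contributes $B$. Summing over epochs proves the theorem. ∎

## C Proof of Theorem 3

Write $\kappa_1=(\Lambda^*/\Lambda)^{1/5}$, $\kappa_2=(T/(pK^4))^{1/14}$ and $\kappa=\min\{\kappa_1,\kappa_2\}$. For $u\ge1$, take $B=uK\sqrt{pT}$, so that $r=\sqrt{pT}/u$. Put $H_u=\min\{r/\Lambda,\sqrt{T/r}\}$. Then
$$F(B,\Gamma,\Lambda)=\sqrt{pK\Gamma T}+r\min\{\Gamma,H_u\},\qquad\frac{H_u}{Ku^4}=\min\Big\{\Big(\frac{\kappa_1}u\Big)^5,\Big(\frac{\kappa_2}u\Big)^{7/2}\Big\}.\tag{6}$$

For the upper bound, choose $u=\max\{1,\kappa\}$, so that $H_u\le Ku^4$. For $\Gamma\ge K$, both $B$ and $r\min\{\Gamma,H_u\}\le r\sqrt{\Gamma H_u}$ are at most $u\sqrt{pK\Gamma T}$. Theorem 2 gives $\rho(\Lambda)=\tilde O(u)$.

For the lower bound, suppose that $R_\pi(\Gamma,\Lambda)\le u\sqrt{pK\Gamma T}$ for all $\Gamma\ge K$, where $u\ge1$. Then $R_\pi(0,\Lambda)\le R_\pi(K,\Lambda)\le B$. We show that $H_u=O(Ku^4)$.

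This is clear if $H_u\le CK$. Otherwise take $\Gamma=\lfloor H_u\rfloor\ge K$. For large $C$ we have $\Gamma\Lambda\le r\le T/H_u^2\le cT$, so Theorem 1 applies. It gives $cr\Gamma\le u\sqrt{pK\Gamma T}$, that is, $\Gamma\le Ku^4/c^2$.

By (6), $H_u=O(Ku^4)$ implies $u\ge c\kappa$. ∎
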